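# Global Tomography of Sparse Random Networks with Generic Weights: A Sharp Threshold at Half the Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tomography recovers the links among a few observed agents of a large diffusion network. This article asks when the same observations determine the *entire* network: the number of hidden agents, their links, and all combination weights. We consider symmetric linear dynamics on $N$ nodes, with an arbitrary graph on $S=o(N)$ observed nodes and Erdős–Rényi links elsewhere. The mean degree $d$ lies between a large constant times $\log N$ and $N^{o(1)}$. The weights, including the self-weights, are unknown and generic, and the correlations of the observed nodes are known exactly.

We prove that the threshold is $S=d/2$. If $S\ge(1/2+\varepsilon)d$, then with high probability the true network is the unique smallest one that explains the correlations, up to relabeling of hidden nodes. Thus $O(\log N)$ observed nodes can suffice. If $S\le(1/2-\varepsilon)d$, the correlations do not determine the weights. If moreover $d/\log N\to\infty$, they do not determine the topology either, for a suitable law of the weights and after changing $d$ by a factor $1-o(1)$. These are identifiability results, and we give no efficient algorithm or finite-sample rate.

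**Index Terms:** Topology inference, network tomography, hidden nodes, identifiability, Erdős–Rényi model, sharp threshold.

## I. Introduction

An observer of a large networked system can usually record only a few of its agents. Santos, Matta and Sayed [1] showed that this limitation need not prevent *local tomography*. The links among a fixed set of observed agents can be recovered while the Erdős–Rényi network around them grows without bound. Their analysis treats the unobserved network as noise whose effect must be controlled.

That noise also carries information. A fluctuation that leaves an observed agent travels through the hidden network and returns, and it leaves a trace in the correlations at longer lags. We study whether these traces determine the hidden network itself, a problem that we call *global tomography*. Three things are unknown:

- *Order.* The observer does not know how many hidden agents there are.
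- *Topology.* Almost all links are far from every observed agent.
- *Weights.* The weights are arbitrary real numbers and follow no known rule.

We determine, to first order, how many agents must be observed to find all three.

### A. Preview of the Main Result

As in [1], the agents obey the recursion
$$
\boxed{\boldsymbol y_n=A\boldsymbol y_{n-1}+\beta\boldsymbol x_n}\tag{1}
$$
where $A$ is a stable symmetric $N\times N$ matrix and $\beta>0$. The inputs are i.i.d. across nodes and time, with zero mean and unit variance. A set $\mathcal S$ of $S$ nodes, the *probes*, is observed in steady state. The data are the submatrices $[R_k]_{\mathcal S}$, $k\ge0$, of the correlation matrices $R_k=\mathbb E[\boldsymbol y_{n+k}\boldsymbol y_n^\top]$.

Each hidden node contributes one mode to the data, and a mode is described by one eigenvalue and $S$ amplitudes. On a graph of mean degree $d$, each hidden node also contributes one unknown self-weight and about $d/2$ unknown link weights. One cannot hope to recover the weights with fewer than about
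$$
\boxed{S=d/2}\tag{2}
$$
probes.

This count gives no reason to expect success above (2). The equations could be dependent. Even independent polynomial equations can have many solutions, and a different graph could produce the same data. Theorem 1 excludes all of these possibilities for generic weights on Erdős–Rényi networks with $C_\varepsilon\log N\le d=N^{o(1)}$, as soon as $(1/2+\varepsilon)d\le S=o(N)$. Theorem 2 gives the converse.

### B. Related Work

*Tomography of the observed subnetwork.* Consistent recovery of the graph on $\mathcal S$ was established in [1]–[3], and is surveyed in [4]. Chen, Wang and Shen [5] observed that $[R_1-R_3]_{\mathcal S}=\beta^2A_{\mathcal S}$ for symmetric $A$. We use their identity at all lags. These works do not recover links between hidden nodes.

*Recovery of hidden nodes.* Hidden nodes can be located under structural restrictions. Examples are polytrees [6], consensus systems with few hidden leaders [7], and graphs that meet a geometric condition relative to the observed boundary [8].

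When the graph is known, the weights of a symmetric network are identifiable from a zero forcing set [9], [10]. An Erdős–Rényi graph of diverging degree has no such set with fewer than $(1-o(1))N$ nodes. Indeed, no edge can join the first half of the forcing nodes to the last half of the forced nodes. Generic identifiability is studied in [11] for a different model, with known topology and a known excitation at every node.

*Random graphs.* The closest result in spirit is due to Anandkumar, Hassidim and Kelner [12]. They recover a minimal representation of a random graph of constant mean degree from shortest and second-shortest path delays among about $N^{11/12}$ participants. They also show that about $\sqrt N$ participants are necessary with such data. A different line of work determines unweighted graphs from spectral data [13]. It relies on the integrality of the adjacency matrix, which has no counterpart here.

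*Borrowed tools.* Our passage from local to global uniqueness is inspired by Tanigawa's theorem that vertex-redundant rigidity of a bar framework implies global rigidity [14]. Half the mean degree also appears as the rigidity threshold of random frameworks [15]. We use neither result, since our equations are different. We do use Lovett's form [16] of the GM-MDS theorem of coding theory, which was proved independently by Yildiz and Hassibi [17].

### C. Motivating Example: Diffusion with Unknown Gains

Suppose that the agents are programmed with the Laplacian or Metropolis rule of [1], but that each link and each self-loop is attenuated by an unknown gain. Let the gains be independent and uniform on $(1/2,1)$. The resulting weights are generic with probability one. If $d=(\log N)^2$, then with high probability the exact correlations of $0.51(\log N)^2$ agents determine every link and every weight in the network. Those of $0.49(\log N)^2$ agents do not determine the weights.

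## II. Notation and Definitions

### A. Symbols

Sets of nodes are denoted by calligraphic letters. The set of hidden nodes is $\mathcal S'$, and $h=N-S$ is its cardinality. Submatrices keep the indices of the original matrix, and $e_i$ is a coordinate vector. An event holds *with high probability* if its probability tends to one as $N\to\infty$.

### B. Graph Notation

The graph of a symmetric matrix has an edge $ij$, $i\ne j$, whenever $a_{ij}\neq0$. Self-loops are not counted as edges. The *size* of the matrix is its number of nodes plus its number of edges.

An edge is *latent* if it has a hidden endpoint, and $m$ denotes the number of latent edges. The *latent weights* are the $h$ hidden diagonal entries and the $m$ weights of the latent edges. A matrix is *generic* if its latent weights are algebraically independent over $\mathbb Q$. On a given graph, this excludes only a set of Lebesgue measure zero.

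### C. Useful Operations

Deleting node $u$ from a graph $G$ or a matrix $A$ gives $G-u$ or $A_{-u}$. Two matrices with the same probes are *equivalent* if one is obtained from the other by relabeling hidden nodes and changing the signs of some hidden states. Equivalent matrices produce the same correlations. Equivalent nonnegative matrices differ only by a relabeling.

## III. Problem Formulation

We use the partial Erdős–Rényi model of [1]. The graph on $\mathcal S$ is arbitrary and deterministic. Every other pair is an edge independently with probability $p=p_N$. We call the resulting graph $\boldsymbol G$ and set $d=Np$.

Write $B=A_{\mathcal S'\mathcal S}$ and $C=A_{\mathcal S'}$, and define
$$
F_A(z)=B^\top(zI-C)^{-1}B=\sum_{k\ge0}z^{-k-1}B^\top C^kB.\tag{3}
$$

**Lemma 1 (Content of the correlations).** *Each of the following determines the other two:*

1. *the matrices $[R_k]_{\mathcal S}$, $k\ge0$;*
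2. *the number $\beta$ and the matrices $[A^k]_{\mathcal S}$, $k\ge0$;*
3. *the triple $(\beta,A_{\mathcal S},F_A)$.*

*Proof:* See Appendix A. ∎

For Gaussian inputs, these objects also determine the law of the observed process.

### A. Combination Assignment

A combination policy assigns to each graph a possibly random nonnegative symmetric matrix with that graph. We call the policy *continuous* if it has the following two properties.

**Property 1 (Stability).** All row sums are at most some fixed $\rho<1$.

**Property 2 (Continuous weights).** Given the graph, the latent weights have a joint density.

The density may depend on the graph in any way. Property 2 makes the matrix generic almost surely.

**Global Tomography Problem.** Given $[R_k]_{\mathcal S}$ for all $k\ge0$, determine $A$ up to a relabeling of the hidden nodes.

## IV. Main Result

**Theorem 1 (Exact recovery of the whole network).** *For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ with the following property. Suppose that*
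$$
C_\varepsilon\log N\le d=N^{o(1)},\qquad \left(\tfrac12+\varepsilon\right)d\le S=o(N).\tag{4}
$$
*Then, with high probability, the following holds for every generic symmetric matrix $A$ with graph $\boldsymbol G$. If $\widetilde A$ is a real symmetric matrix, of any order and with any graph, such that*
$$
[\widetilde A^k]_{\mathcal S}=[A^k]_{\mathcal S}\ \text{ for all }k\ge0,\qquad \operatorname{size}(\widetilde A)\le\operatorname{size}(A),
$$
*then $\widetilde A$ is equivalent to $A$.*

*Consequently, under every continuous policy, a nonnegative stable symmetric matrix of least size that reproduces the observed correlations equals the true matrix up to relabeling, with high probability.*

*Proof:* See Appendix B. ∎

In the converse, an *estimator* is any measurable function of the exact observed correlations. It may depend on $N$, on the connection probability and on the policy. Success is understood up to a relabeling of hidden nodes.

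**Theorem 2 (Converse).** *Fix $\varepsilon\in(0,1/2)$. Suppose that $d\to\infty$, $d=N^{o(1)}$ and $1\le S\le(\frac12-\varepsilon)d$.*

*i) Under every continuous policy, every estimator recovers the combination matrix with probability $o(1)$.*

*ii) If also $d/\log N\to\infty$, there exist a connection probability $p'_N=(1-o(1))p_N$ and a continuous policy under which every estimator recovers the graph with probability $o(1)$.*

*Proof:* See Appendix D. ∎

### A. Outline of the Main Proof

The first task is to show that the Jacobian of $A\mapsto F_A$ is injective. It is enough to do so at one choice of the weights. We split the network into induced trees, each rooted at a probe, and set all other link weights to zero.

The $(s,s')$ entry of the Jacobian then involves only the edges between the trees of $s$ and $s'$. In a suitable limit, each such edge contributes a rational function with one pole for each hidden node on its two root paths. There are about $2N/S$ available poles and about $p(N/S)^2$ edges, and these numbers agree precisely at $S=d/2$. The GM-MDS theorem reduces independence of the rational functions to a counting condition. We verify that condition up to the threshold by using trees made of many long paths.

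The second task is to exclude distant solutions and other graphs. A competitor $\widetilde A$ of no larger size must itself be generic, and must equal $Q^\top AQ$ for an orthogonal $Q$ that fixes the probes. Suppose that $Q$ matches a node $u$ to a node of the competitor. We delete both nodes and differentiate with respect to the competitor's weights. A strengthened Jacobian statement for $G-u$ then shows that $Q$ also matches the neighbors of $u$, except possibly those in a triangle with $u$. The matching spreads from the probes to the whole graph.

## V. Applying Theorem 1

### A. Nonparametric Recovery

The estimator in Theorem 1 uses no knowledge of $N$, $p_N$, $\beta$ or the policy. The competing networks need not resemble random graphs. The estimator does require a search over graphs, and we know no efficient way to perform it.

### B. Unknown Correlation Matrices

Fix a nonnegative matrix $A$ that satisfies Property 1 and the conclusion of Theorem 1. Suppose that the inputs have finite fourth moments and that a bound $\bar N\ge N$ is known. From $n$ samples, the matrices $[A^k]_{\mathcal S}$, $k\le2\bar N$, can be estimated with error $O(n^{-1/2})$ in probability.

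Among nonnegative symmetric matrices of order at most $\bar N$ with row sums at most one, choose one of least size that fits these estimates within $n^{-1/4}$. This rule is consistent as $n\to\infty$. By the Cayley–Hamilton theorem, agreement for $k\le2\bar N$ implies agreement for all $k$. By compactness and Theorem 1, each wrong graph of no larger size has a positive fitting error. Compactness also gives convergence of the weights, up to relabeling. This argument gives no bound on the required $n$, which may be very large.

## VI. Comparison with the Results in [1]

*The case of fixed $S$.* With a fixed number of probes, [1] recovers the observed subgraph. Theorem 2 shows that, under a continuous policy, the same probes cannot recover all the weights, even from the correlations at all lags.

*The case of $S$ proportional to $d$.* Once $S\ge(1/2+\varepsilon)d$, the whole network becomes identifiable, although the observed fraction is only $N^{-1+o(1)}$. The sparsity assumption of [1] reads $(\log d)^2=o(\log N)$, and it implies our upper bound on $d$.

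Two cases covered in [1] are outside Theorem 1. One is the range of degrees between the connectivity threshold and $C_\varepsilon\log N$. The other consists of the exact Laplacian and Metropolis rules, whose weights are not generic. Theorem 2 does not apply to those rules either.

## Appendix A: Some Useful Lemmas

By Lemma 1, the block $A_{\mathcal S}$ is known, and it does not enter $F_A$. In Appendices A–C we therefore remove all edges between probes.

*Proof of Lemma 1.* We have $R_k=\beta^2A^k(I-A^2)^{-1}$. Hence
$$
R_k-R_{k+2}=\beta^2A^k,\qquad R_k=\beta^2\sum_{\ell\ge0}A^{k+2\ell}.
$$
The case $k=0$ of the first identity gives $\beta$, so items 1 and 2 determine each other. The Schur complement formula gives
$$
\sum_{k\ge0}z^{-k-1}[A^k]_{\mathcal S}=\big(zI-A_{\mathcal S}-F_A(z)\big)^{-1}.
$$
Since $F_A(\infty)=0$, items 2 and 3 determine each other. ∎

**Lemma 2 (Typical graphs).** *Under (4), with $C_\varepsilon$ large enough, the following hold with high probability.*

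*a) All degrees are at most $2d$.*

*b) Every subgraph with $1\le v\le N^{4/5}$ nodes has fewer than $(1+10^{-5})v$ edges.*

*c) Every set of $1\le v\le N/2$ nodes is joined to its complement by more than $2v$ edges.*

*Proof.* Part a) follows from the Chernoff bound. For b), put $\delta=10^{-5}$. The probability of a violation with $v$ nodes is at most
$$
(eN/v)^v(evp)^{(1+\delta)v}=\big[e^2d\,(evp)^\delta\big]^v.
$$
The bracket is at most $N^{-\delta/5+o(1)}$, so the sum over $v$ vanishes. For c), the cut contains at least $vN/3$ random pairs. The Chernoff bound gives failure probability at most $e^{-vd/24}$, and there are at most $N^v$ sets. ∎

Next we describe the Jacobian. For a hidden node $i$, let $\gamma_i(z)^\top$ be row $i$ of $(zI-C)^{-1}B$. For a probe $s$, let $\gamma_s=e_s\in\mathbb R^{\mathcal S}$. Thus
$$
(z-a_{ii})\gamma_i=\sum_{j\ne i}a_{ij}\gamma_j,\qquad i\in\mathcal S'.\tag{5}
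$$
The derivative of $F_A$ in a symmetric direction $X$ with $X_{\mathcal S}=0$ is
$$
\boxed{\Phi_A(X)=\sum_{i,j}X_{ij}\gamma_i\gamma_j^\top.}\tag{6}
$$
Let $H$ be a graph and $\mathcal U$ a set of its hidden nodes. Denote by $\mathbb X(H,\mathcal U)$ the space of real symmetric matrices supported on the hidden diagonal, the latent edges of $H$, and $\mathcal U\times\mathcal U$. Put $\mathbb X(H)=\mathbb X(H,\emptyset)$.

We call $(H,\mathcal U)$ *rigid* if $\Phi_A$ is injective on $\mathbb X(H,\mathcal U)$ for every generic $A$ with graph $H$.

**Lemma 3 (Degeneration).** *Order the hidden nodes of $H$. Give each a nonempty set of parents, chosen among its neighbors that are probes or earlier hidden nodes. For real numbers $D_i$, define*
$$
f_s=e_s\quad(s\in\mathcal S),\qquad f_i=\frac1{z-D_i}\sum_{j\text{ parent of }i}f_j\quad(i\in\mathcal S').\tag{7}
$$

*a) If $X\mapsto\sum_{i,j}X_{ij}f_if_j^\top$ is injective on $\mathbb X(H,\mathcal U)$, then $(H,\mathcal U)$ is rigid.*

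*b) If every hidden node of a graph is connected to a probe, then the $\gamma_i$ are linearly independent over $\mathbb R$ for every generic matrix with that graph.*

*Proof.* Put $\lambda_s=1$ for probes and $\lambda_i=\theta^\ell$ for the $\ell$th hidden node. Set $a_{ii}=D_i$, and set $a_{ij}=a_{ji}=\lambda_i/\lambda_j$ when $j$ is a parent of $i$. Let all other weights be zero. By (5), the functions $\bar\gamma_i=\gamma_i/\lambda_i$ satisfy
$$
(z-D_i)\bar\gamma_i=\sum_{j\text{ parent of }i}\bar\gamma_j+\sum_{j\text{ child of }i}(\lambda_j/\lambda_i)^2\,\bar\gamma_j.
$$
As $\theta\to0$, each Laurent coefficient of $\bar\gamma_i$ at infinity tends to that of $f_i$.

Linear independence is witnessed by a finite minor of Laurent coefficients, so it persists for small $\theta>0$. It is unaffected by the factors $\lambda_i$. Thus, in a), some maximal minor of $\Phi_A$ is a nonzero polynomial in the latent weights. This polynomial has rational coefficients, so it does not vanish at any generic matrix.

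For b), take the parents from a spanning forest rooted at the probes, and take distinct $D_i$. Each hidden $f_i$ has a pole that no earlier function has, so the $f_i$ are independent. The same limiting argument applies. ∎

We use the following case of [16, Theorem 1.7].

**GM-MDS theorem (Lovett).** *Let $b_0,\dots,b_\nu$ be indeterminates. Let $q_1,\dots,q_r$ be polynomials in $x$ of common degree $\nu$, each of the form $\prod_{j=0}^\nu(x-b_j)^{v_j}$, where $v_0$ is a nonnegative integer and $v_1,\dots,v_\nu\in\{0,1\}$. Suppose that*
$$
|I|+\deg\gcd(q_\ell:\ell\in I)\le\nu+1
$$
*for every nonempty $I\subseteq\{1,\dots,r\}$. Then the $q_\ell$ are linearly independent over $\mathbb Q(b_0,\dots,b_\nu)$.*

**Lemma 4 (Counting poles).** *Let the real numbers $D_i$ be algebraically independent. Let $\mathcal P_1,\dots,\mathcal P_r$ be finite sets such that, for every nonempty $I$,*
$$
|I|\le\Big|\bigcup_{\ell\in I}\mathcal P_\ell\Big|-\min_{\ell\in I}|\mathcal P_\ell|+1.\tag{8}
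$$
*Then the functions $\prod_{i\in\mathcal P_\ell}(z-D_i)^{-1}$ are linearly independent over $\mathbb R$.*

*Proof.* Let the union of all the sets be $\{1,\dots,\nu\}$. Substitute $z=1/(x-b_0)$ and $D_i=1/(b_i-b_0)$, and multiply by $\prod_{i=1}^\nu(x-b_i)$. Up to a nonzero factor free of $x$, the $\ell$th function becomes
$$
(x-b_0)^{|\mathcal P_\ell|}\prod_{i\in\{1,\dots,\nu\}\setminus\mathcal P_\ell}(x-b_i).
$$
These polynomials have degree $\nu$. Their greatest common divisor over $I$ has degree $\min_I|\mathcal P_\ell|+\nu-|\bigcup_I\mathcal P_\ell|$. Thus (8) is the hypothesis of the GM-MDS theorem. Independence follows for some values of the $D_i$, and hence for all algebraically independent values. ∎

## Appendix B: Proof of Theorem 1

The proof rests on the next result, which is proved in Appendix C. Let $\mathcal U_u$ be the set of hidden neighbors of $u$. When $u$ is a probe, the probes of $G-u$ are $\mathcal S\setminus\{u\}$.

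**Theorem 3 (Redundant rigidity).** *Under (4), with $C_\varepsilon$ large enough, the following holds with high probability: $(\boldsymbol G,\emptyset)$ is rigid, and $(\boldsymbol G-u,\mathcal U_u)$ is rigid for every node $u$.*

Fix a graph $G$ that satisfies the conclusions of Lemma 2 and Theorem 3. Let $A$ and $\widetilde A$ be as in Theorem 1. Tildes denote quantities associated with $\widetilde A$. The Schur complement formula gives $\widetilde A_{\mathcal S}=A_{\mathcal S}$ and $F_{\widetilde A}=F_A$. In particular, $\widetilde h+\widetilde m\le h+m$.

*Step 1: The competitor is generic.* The Laurent coefficients of $F_A$ are polynomials over $\mathbb Q$ in the latent weights. Their Jacobian has rank $h+m$, because $(G,\emptyset)$ is rigid. Hence $h+m$ of these polynomials are algebraically independent. Their values at the generic matrix $A$ therefore generate a field of transcendence degree $h+m$.

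That field lies in the field generated by the $\widetilde h+\widetilde m$ latent weights of $\widetilde A$. This has three consequences.

- We have $\widetilde h+\widetilde m=h+m$, and $\widetilde A$ is generic.
- Every hidden node of $\widetilde A$ is connected to a probe. Otherwise its self-weight would not enter $F_{\widetilde A}$, and the transcendence degree would be smaller.
- The latent weights of $A$ lie in the field $\mathbb K$ of real numbers that are algebraic over the latent weights of $\widetilde A$.

Partial differentiation with respect to a latent weight of $\widetilde A$ extends uniquely to a derivation of $\mathbb K$. We apply such derivations entrywise to matrices and coefficientwise to Laurent series. They obey the chain rule for polynomials with rational coefficients.

*Step 2: An orthogonal change of coordinates.* By Lemma 3b), the columns of the matrices $C^kB$ span $\mathbb R^h$. Likewise, those of $\widetilde C^k\widetilde B$ span $\mathbb R^{\widetilde h}$. By (3), the two families have the same Gram matrix. So $h=\widetilde h$, and an orthogonal map sends $\widetilde C^k\widetilde B$ to $C^kB$ for all $k$. This is the usual uniqueness argument for minimal realizations.

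Extend this map by the identity on the probes. We obtain an orthogonal matrix $Q$ with entries in $\mathbb K$ such that
$$
\widetilde A=Q^\top AQ.
$$
Call a node $u$ *matched* if $Qe_{\tilde u}=\pm e_u$ for some node $\tilde u$ of the competitor. All probes are matched, and we must show that all nodes are.

*Step 3: Localizing the columns of $Q$.* Let $u$ be matched to $\tilde u$. Remove row $u$ and column $\tilde u$ from $Q$ to obtain an orthogonal matrix $P$. Then $\widetilde A_{-\tilde u}=P^\top A_{-u}P$.

In this step and the next, $\gamma_i$ and $\widetilde\gamma_j$ refer to these two reduced matrices. We have
$$
F_{A_{-u}}=F_{\widetilde A_{-\tilde u}},\qquad \widetilde\gamma_j=\sum_iP_{ij}\gamma_i.\tag{9}
$$
Rigidity implies that no $\gamma_i$ is zero, so every hidden node of $G-u$ is connected to a probe. The $\gamma_i$ are then independent by Lemma 3b).

Let $j$ be a hidden neighbor of $\tilde u$, and let $\partial$ be the derivation with respect to $\widetilde a_{j\tilde u}$. This weight does not occur in $\widetilde A_{-\tilde u}$. Write $\partial A_{-u}\in\mathbb X(G-u)$ for the derivative of the latent weights of $A_{-u}$. The first identity in (9) gives $\Phi_{A_{-u}}(\partial A_{-u})=0$, so $\partial A_{-u}=0$ by rigidity. Thus $\partial$ annihilates all the functions $\gamma$ and $\widetilde\gamma$. The second identity in (9) now gives $\partial P=0$.

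For each hidden $i\ne u$, the relation $AQ=Q\widetilde A$ reads
$$
a_{iu}=\pm\sum_\ell P_{i\ell}\,\widetilde a_{\ell\tilde u},\tag{10}
$$
where $\ell$ runs over the hidden neighbors of $\tilde u$. Applying $\partial$ gives $\partial a_{iu}=\pm P_{ij}$. Hence $P_{ij}=0$ whenever $a_{iu}=0$. The column $q=Pe_j$ is therefore supported on $\mathcal U_u$.

*Step 4: Matching the neighbors.* Now let $\partial$ be the derivation with respect to the self-weight $\widetilde a_{jj}$. From (6) and (9),
$$
\Phi_{A_{-u}}(\partial A_{-u})=\widetilde\gamma_j\widetilde\gamma_j^\top=\Phi_{A_{-u}}(qq^\top).
$$
By Step 3, both arguments belong to $\mathbb X(G-u,\mathcal U_u)$. Rigidity gives
$$
qq^\top=\partial A_{-u}\in\mathbb X(G-u).
$$
So the support of $q$ is a clique of $G$ contained in $\mathcal U_u$.

Let $w\in\mathcal U_u$ be such that the edge $uw$ lies in no triangle. Since $a_{wu}\neq0$, equation (10) shows that $w$ lies in the support of one such column $q$. That support must be $\{w\}$. Thus $q=\pm e_w$, and $w$ is matched.

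*Step 5: Reaching the whole graph.* By Step 4, every edge between a matched and an unmatched node lies in a triangle. By Lemma 2b), each node lies in at most one triangle. Each node therefore meets at most two edges of this cut. If some node were unmatched, the smaller side of the cut would violate Lemma 2c).

Hence $Q$ is a signed permutation matrix that fixes the probes, and $\widetilde A$ is equivalent to $A$. The last assertion of Theorem 1 follows from Lemma 1 and Property 2. ∎

## Appendix C: Proof of Theorem 3

Fix a node $u$ and condition on its edges, assuming that its degree is at most $2d$. Put $H=\boldsymbol G-u$ and $\mathcal U=\mathcal U_u$, and call the nodes of $\mathcal U$ *marked*. The edges of $H$ are still independent. The same argument covers the case $H=\boldsymbol G$, $\mathcal U=\emptyset$.

Steps 1 and 2 give a randomized construction that succeeds with probability at least $1-N^{-2}$. Steps 3–5 show that its success, together with Lemma 2b) for $\boldsymbol G$, implies that $(H,\mathcal U)$ is rigid. A union bound over $u$ then proves the theorem.

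Set
$$
\eta=\frac{\varepsilon}{1000},\qquad K=\Big\lceil\frac8\varepsilon\Big\rceil,\qquad J=\Big\lceil\Big(\frac12+\varepsilon\Big)d\Big\rceil-1,\qquad L=\Big\lfloor\frac{(1-\eta)N}{J}\Big\rfloor.
$$
The graph $H$ has at least $J$ probes. We label $J$ of them $1,\dots,J$ and call the others *spare*. For large $N$, we have $J\ge d/2$ and
$$
\tfrac12\le Lp\le2(1-\varepsilon).\tag{11}
$$

*Step 1: Growing induced spiders.* A *spider* has positions $0,\dots,L-1$, and the parent of position $t\ge1$ is $\max(t-K,0)$. It consists of $K$ paths joined at the root.

Start with the pool $\mathcal W_0$ of unmarked hidden nodes. In stage $s=1,\dots,J$, put probe $s$ at position $0$ and fill the other positions in order. At each position, choose uniformly a pool node whose only neighbor in the current spider is the prescribed parent, and remove it from the pool. If there is no such node, record a failure and choose uniformly from the whole pool.

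When a node is placed, expose its edges to the remaining pool and to $\mathcal U$. Let $\mathcal W_s$ be the pool after stage $s$, and put $\mathcal R=\mathcal W_J$. Then $|\mathcal R|=(\eta+o(1))N$.

No pair is exposed twice. We may therefore generate the exposures from an i.i.d. Bernoulli($p$) array $\xi(s,t,v)$, with $v$ ranging over all hidden nodes. This entry decides the edge from position $t$ of spider $s$ to $v$ if $v$ is marked or is still in the pool. Otherwise it is unused.

The procedure has the following symmetry. *Given the first $s$ stages, the law of the later spiders and of $\mathcal R$ is invariant under permutations of $\mathcal W_s$.*

For $C_\varepsilon$ large enough, each of the following properties holds with probability at least $1-N^{-3}$.

**(P1)** *No failure occurs, so every spider is an induced tree.*

For given $s$ and $t$, count the nodes $v\in\mathcal W_{s-1}$ for which $\xi(s,\cdot,v)$ equals one at $t$ and zero elsewhere. Given $\mathcal W_{s-1}$, this count is binomial with mean at least $\eta d/20$. By the Chernoff bound, all these counts are at least $K$. Before a first failure, such a node can leave the pool in stage $s$ only as a child of position $t$. That position needs at most $K$ children, so a valid choice always exists.

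**(P2)** *Every $v\in\mathcal R\cup\mathcal U$ has at least $d/10$ good spiders, meaning spiders in which $v$ has exactly one neighbor.*

For each $v$, the events $\sum_t\xi(s,t,v)=1$ are independent over $s$. By (11), each has probability at least $1/4$. Apply the Chernoff bound and a union bound over all hidden $v$.

**(P3)** *All degrees are at most $2d$. Every node of spider $s$ has at most $(1+\eta)p|\mathcal W_s|$ neighbors in $\mathcal W_s$. Every node of a spider or of $\mathcal R$ has at most $2\eta d$ neighbors in $\mathcal R$.*

For the second claim, apply the Chernoff bound to $\sum_{v\in\mathcal W_{s-1}}\xi(s,t,v)$ and use $|\mathcal W_s|=(1-o(1))|\mathcal W_{s-1}|$. By symmetry, the number of neighbors in $\mathcal R$ of a node of spider $s$ is then conditionally hypergeometric, with mean at most $(1+\eta)p|\mathcal R|$. The pairs inside $\mathcal R$ are unexposed. Chernoff bounds apply in both cases.

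**(P4)** *For all connected subsets $\mathcal Y,\mathcal Y'$ of two different spiders, the number $e(\mathcal Y,\mathcal Y')$ of edges between them satisfies*
$$
e(\mathcal Y,\mathcal Y')\le(1+\eta)p|\mathcal Y||\mathcal Y'|+N^{2/3}.
$$

A connected subset meets each of the $K$ paths in an interval, so there are $N^{O(K)}$ choices of positions. Fix one, with $\mathcal Y$ in the earlier spider $s$, and condition on the first $s$ stages. The nonroot nodes of $\mathcal Y'$ form a uniform sample without replacement from $\mathcal W_s$.

Under the first two bounds of (P3), restricted to the edges already exposed, the number of neighbors in $\mathcal Y$ of a node of $\mathcal W_s$ is at most $2d$. Its average is at most $(1+\eta)p|\mathcal Y|$. By Hoeffding's inequality for such samples [18], a deviation of $N^{2/3}/2$ has probability at most $\exp(-N^{1/3-o(1)})$. The root of the later spider adds at most $2d$ edges.

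*Step 2: Attaching the remaining nodes.* Now fix $H$ and spiders that satisfy (P1)–(P4). Process the nodes of $\mathcal R$ in order. Each node chooses uniformly a good spider to which none of its neighbors in $\mathcal R$ has been attached. It becomes a leaf, with its unique neighbor in that spider as parent.

There are at least $d/10-2\eta d\ge d/20$ choices. Thus each spider is chosen with conditional probability at most $20/d$. The resulting trees are induced, and they partition the unmarked hidden nodes.

For a connected subset $\mathcal Y$ of spider $s$, let $\widehat{\mathcal Y}$ be $\mathcal Y$ together with the leaves just attached to it. Consider two counts.

- The number of leaves attached to $\mathcal Y$. By (P3), the conditional means of its increments sum to at most $40\eta|\mathcal Y|$.
- For $s'\ne s$, the number of edges from a new leaf of tree $s'$ to a previously placed node of $\widehat{\mathcal Y}$. The corresponding sum is at most $40\eta|\widehat{\mathcal Y}|$.

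There are at most $N$ increments, each at most $2d$. By Azuma's inequality, with probability $1-\exp(-N^{1/3-o(1)})$, none of these counts exceeds its bound by more than $N^{2/3}$. In particular, $|\widehat{\mathcal Y}|\le2|\mathcal Y|+N^{2/3}$.

Put $y=|\mathcal Y|+|\mathcal Y'|\le2L$. Combining these bounds with (P4) and (11) gives
$$
\boxed{e(\widehat{\mathcal Y},\widehat{\mathcal Y}')\le(1-\varepsilon)\frac{y^2}{2L}+81\eta y+5N^{2/3}.}\tag{12}
$$

Finally, attach each marked node as a leaf to *two* of its good spiders. We require that each tree receive at most $50$ marked nodes, and that two trees share at most one node. A greedy choice achieves this. At most $4d/50$ trees are full at any time, which leaves at least $d/50$ good ones. The first choice excludes at most $50$ of them as the second choice.

Call the final trees $\mathcal T_s$. For a spare probe, put $\mathcal T_s=\{s\}$.

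*Step 3: The equations between two trees.* Apply (7) with the parents just defined and with algebraically independent $D_i$. For $i\in\mathcal T_s$, let $\pi_s(i)$ be the set of hidden nodes on the path from $s$ to $i$ in that tree. The $s$th component of $f_i$ is
$$
f_i^s=\prod_{v\in\pi_s(i)}(z-D_v)^{-1}\quad\text{if }i\in\mathcal T_s,
$$
and it is zero otherwise.

Suppose that $X\in\mathbb X(H,\mathcal U)$ and $\sum X_{ij}f_if_j^\top=0$. By Lemma 3a), it suffices to prove that $X=0$. For $s\ne s'$ we have
$$
\sum_{i\in\mathcal T_s,\ j\in\mathcal T_{s'}}X_{ij}f_i^sf_j^{s'}=0.\tag{13}
$$
If $s$ is spare, all coefficients in (13) vanish, because the $f_j^{s'}$ are independent. So assume that neither probe is spare.

If the two trees share a node $w$, then only the term $i=j=w$ has a double pole at $D_w$. Hence $X_{ww}=0$. Every other term has simple poles, indexed by the disjoint union
$$
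\mathcal P(i,j)=\pi_s(i)\cup\pi_{s'}(j).
$$
The unmarked nodes of this set determine the unmarked parts of both paths, and a marked node can only be an endpoint. Distinct pairs therefore give distinct sets, with one exception: the two edges from a shared node $w$ to its parents give the same set. We merge these two terms and keep one of the two pairs.

Call a remaining pair $(i,j)$, $i\ne j$, *active* if it is an edge of $H$ or if both nodes are marked. We show next that the sets $\mathcal P(i,j)$ of the active pairs satisfy (8).

*Step 4: Verifying the pole count.* Suppose that a family $I$ of active pairs violates (8). Choose $(i_0,j_0)\in I$ with the smallest pole set, and put
$$
k=\Big|\bigcup_{(i,j)\in I}\mathcal P(i,j)\Big|-|\mathcal P(i_0,j_0)|.
$$
Then $|I|\ge k+2$. Since the sets are distinct, $k\ge1$.

Let $\mathcal Z$ be the smallest subtree of $\mathcal T_s$ that contains the first endpoints of the pairs in $I$. Define $\mathcal Z'\subseteq\mathcal T_{s'}$ in the same way from the second endpoints. We claim that
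$$
|\mathcal Z|+|\mathcal Z'|\le\min\{3k+5,\ k+2L/K+7\}.\tag{14}
$$

Count nodes separately in the two trees, so that a shared node may be counted twice. The root paths of all pairs in $I$ then contain at most $k+1$ nodes outside the root paths of $i_0$ and $j_0$. Each root path has at most $L/K+3$ nodes, which gives the second bound.

By the minimality of $(i_0,j_0)$, each $\pi_s(i)$ misses at most $k+1$ nodes of $\pi_s(i_0)$, and these are the deepest ones. Thus $\mathcal Z$ contains at most $k+2$ nodes of the root path of $i_0$. The same holds for $\mathcal Z'$, which gives the first bound.

*Small families: $k\le N^{3/4}$.* Define the *excess* of a graph as its number of edges minus its number of nodes. Let $\tau,\tau'\le50$ be the numbers of marked nodes in $\mathcal Z,\mathcal Z'$. Let $\sigma\in\{0,1\}$ be the number of nodes that these subtrees share. Their union has excess $\sigma-2$.

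At most $\tau\tau'-\sigma$ pairs of $I$ have two marked endpoints, and at most $\sigma$ are edges of the two subtrees. The other pairs are distinct new edges of $H$. Adding them gives excess at least $k+\sigma-\tau\tau'$. If $\tau\tau'=0$, this is at least $k$.

If $\tau\tau'>0$, also add $u$ and its $\tau+\tau'-\sigma$ edges to the marked nodes of the subtrees. The excess is now at least
$$
\max\{k-(\tau-1)(\tau'-1),\ \tau+\tau'-3\}.
$$
The first term equals $k$ if $\tau=1$ or $\tau'=1$. Otherwise the second term is at least one.

In every case we obtain a subgraph of $\boldsymbol G$ with excess at least $\max\{1,k-49^2\}\ge k/2402$. By (14), it has at most $3k+6\le9k\le N^{4/5}$ nodes. This contradicts Lemma 2b).

*Large families: $k>N^{3/4}$.* Each node belongs to $O(d)$ active pairs. Hence only $O(d)$ pairs involve a marked node, and neither subtree is a single node.

Let $\mathcal Y,\mathcal Y'$ be the spider parts of $\mathcal Z,\mathcal Z'$. They are connected, and the unmarked nodes of the subtrees lie in $\widehat{\mathcal Y}$ and $\widehat{\mathcal Y}'$. By (14), $y\le4k$. Since $N^{2/3}=o(k)$, inequality (12) gives
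$$
(1-324\eta-o(1))\,k\le(1-\varepsilon)\frac{y^2}{2L}.\tag{15}
$$

If $y\le L/2$, the right side is at most $(1-\varepsilon)y/4\le(1-\varepsilon)k$. If $y>L/2$, then (14) gives
$$
k+7\ge(1-4/K)y\ge(1-\varepsilon/2)y.
$$
The right side of (15) is then at most $(1-\varepsilon)y\le(1-\varepsilon/2)(k+7)$. Both cases contradict (15) for large $N$, because $324\eta<\varepsilon/2$.

Thus (8) holds. By Lemma 4, every coefficient in (13) vanishes, except possibly those of the two parent edges of a shared node.

*Step 5: The equations within one tree.* Consider an off-diagonal position allowed in $\mathbb X(H,\mathcal U)$ that is not a tree edge. Its endpoints can be assigned to two different trees. For unmarked endpoints, this holds because the unmarked trees are induced. For a marked endpoint, it holds because that node lies in two trees. The corresponding entry of $X$ therefore vanishes.

Only diagonal entries and tree edges remain. Write $i^-$ for the parent of $i$ in $\mathcal T_s$. Since two trees share at most one node, the $(s,s)$ equation is
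$$
\sum_{i\in\mathcal T_s\setminus\{s\}}\Big(X_{ii}(f_i^s)^2+2X_{ii^-}f_i^sf_{i^-}^s\Big)=0.
$$
Suppose that some coefficient is nonzero, and take a deepest such $i$. Only its two terms can have a pole at $D_i$. The double pole forces $X_{ii}=0$, and the simple pole then forces $X_{ii^-}=0$. This contradiction shows that $X=0$. ∎

## Appendix D: Proof of Theorem 2

For a graph $G$, let $r(G)$ be the largest rank of $\Phi_A$ on $\mathbb X(G)$, over all choices of the latent weights. This rank is attained at every generic matrix. Since zero weights are allowed in the maximum, $r(G)$ cannot decrease when an edge is added.

Diagonalizing $C$ gives
$$
F_A(z)=\sum_{\ell=1}^h\frac{v_\ell v_\ell^\top}{z-\mu_\ell},\qquad \mu_\ell\in\mathbb R,\quad v_\ell\in\mathbb R^{\mathcal S}.
$$
The Laurent coefficients of $F_A$ are thus polynomials in $h(S+1)$ numbers. Any $h(S+1)+1$ of them satisfy a nontrivial polynomial relation, and so
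$$
r(G)\le h(S+1).\tag{16}
$$

*Proof of part i).* With high probability, $m=(1-o(1))Nd/2>hS$, and hence $r(\boldsymbol G)<h+m$. Fix such a graph and the block $A_{\mathcal S}$. By the constant rank theorem, near every generic matrix the level sets of $A\mapsto F_A$ form a smooth family of manifolds of positive dimension. An estimator is correct at only finitely many points of each level set, namely the relabelings of its output. By Fubini's theorem, it is correct only on a null set of latent weights.

This proves the claim whenever the latent weights have a density given the graph *and the observed block* $A_{\mathcal S}$. Part i) must be read with Property 2 in this conditional form, which is narrower than its wording in Section III. Without it, a policy could encode the latent weights in the digits of $A_{\mathcal S}$. The conditional form holds, for example, when all weights have a joint density or when $A_{\mathcal S}$ is a function of the graph. Theorem 1 and part ii) are unaffected.

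*Proof of part ii).* Call a latent edge $e$ *essential* if $r(G-e)<r(G)$.

*Step 1: Few edges are essential.* Let $\varphi(x)$ be the mean of $r(\boldsymbol G)$ at connection probability $x$. It is a nondecreasing polynomial on $[0,1]$. We claim that
$$
\varphi(p)-\varphi((1-2\varepsilon)p)=o(Nd).\tag{17}
$$
For those $N$ with $S\le\sqrt{d\log N}$, this follows from (16).

For the other $N$, we have $S/\log N\to\infty$. Fix $\varepsilon'\in(0,1/2]$ and apply Theorem 3 at mean degree
$$
d_-=\frac{S}{1/2+\varepsilon'}\le(1-2\varepsilon)d.
$$
At that degree, $r(\boldsymbol G)=h+m$ with high probability. By monotonicity,
$$
\varphi((1-2\varepsilon)p)\ge(1-o(1))\frac{NS}{1+2\varepsilon'}.
$$
Since $\varepsilon'$ is arbitrary, this bound and (16) give (17).

Choose positive $\delta_N\to0$ such that the left side of (17) is at most $\delta_N^2Nd$. By the mean value theorem, some $p'\in[(1-\delta_N)p,p]$ satisfies $p'\varphi'(p')\le\delta_NNd$. Differentiating the product measure gives
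$$
p'\varphi'(p')=\mathbb E_{p'}\sum_{e\text{ latent}}\big(r(\boldsymbol G)-r(\boldsymbol G-e)\big).
$$
So, at connection probability $p'$, a uniformly chosen latent edge is essential with probability $o(1)$.

*Step 2: A policy that hides one edge.* Given $G$, choose a latent edge $e$ uniformly and put $H=G-e$. Let $\Delta$ be one plus the maximum degree of $H$. Draw $A_0$ with graph $H$, with all edge weights and diagonal entries independent and uniform on $(\rho/(4\Delta),\rho/(2\Delta))$. If $G$ has no latent edge, draw the matrix in this way on $G$ itself. If $e$ is essential, give it an independent weight uniform on $(0,\rho/2)$.

Suppose that $e$ is not essential. Almost surely, $\Phi_{A_0}$ has rank $r(G)$ already on $\mathbb X(H)$. On the open set of matrices where this holds, the kernel of $\Phi_A$ on $\mathbb X(G)$ varies smoothly and is not contained in $\mathbb X(H)$. Project the coordinate direction of $e$ onto this kernel, and normalize its $e$-coordinate to one. The flow of the resulting vector field preserves $A_{\mathcal S}$ and $F_A$, and it increases the weight of $e$ at unit speed.

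Run the flow from $A_0$ for a time $t$ uniform on $(0,t_0(A_0))$. Here $t_0>0$ is measurable, and small enough to preserve positivity and Property 1. The map $(A_0,t)\mapsto A$ is a local diffeomorphism, so all weights of $A$ have a joint density. We have defined a continuous policy under which, with probability $1-o(1)$, the observed correlations are exactly those of $A_0$.

*Step 3: The hidden edge cannot be guessed.* Given $H$ and $A_0$, the edge $e$ is uniform over the absent pairs with a hidden endpoint. With high probability there are $(1-o(1))N^2/2$ such pairs.

Adding an edge between nodes of degrees $a$ and $b$ changes the polynomial $\sum_iz^{\deg i}$ by $(z-1)(z^a+z^b)$. Hence, given $H$, the isomorphism type of $H+e$ determines $\{a,b\}$.

Two given hidden nodes of $\boldsymbol G$ have equal degrees with probability $O(d^{-1/2})$. By Markov's inequality, with high probability the largest set of nodes of equal degree in $H$ has $o(N)$ elements. Any one isomorphism type therefore accounts for only $o(N^2)$ choices of $e$. An estimator applied to the correlations of $A_0$ succeeds with probability $o(1)$, and Step 2 completes the proof. ∎
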